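# DOORS: ORTHOGONAL CONTINUAL LOW-RANK ADAPTATION WITHOUT INCOHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present Dilated Online Orthogonal Residuals (DOORS), a continual learner that keeps task residuals exactly orthogonal, never alters a stored adapter, and approaches each task's oracle *however the tasks are related*. The existing guarantee for this setting, proved for COLORS, requires incoherent tasks and a well-conditioned Gram matrix. For $T$ tasks of coherence $\mu$, it charges order $\mu\sqrt T$ or more for orthogonality. We remove both assumptions. On a layer with $i$ inputs and $o$ outputs, with $n$ samples per task, DOORS has excess risk $O(\sqrt{o/n}+\sqrt{T/i})$ against low-rank oracles, even when all tasks coincide. This rate is minimax optimal for a fixed shared basis. We also determine what incoherence is worth: for streams no longer than the layer width, making $\mu$-incoherent adapters orthogonal costs $\Theta(\min\{\mu\sqrt T,\sqrt{\mu T/i}\})$. For $T\le o$, the construction adds a single untrained rank to each adapter.

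## 1 INTRODUCTION AND BACKGROUND

Continual low-rank adaptation fits a sequence of tasks on a frozen network, using one small update per task (Hu et al., 2022) and no past data. Many methods require the updates to be orthogonal (Wang et al., 2023; Liang & Li, 2024; Parsa et al., 2026). Each stored task then removes directions from its successors, and the resulting loss of accuracy needs to be bounded.[1]

COLORS (Anonymous, 2026) gives such a bound. It splits each adapter into a combination of $c$ shared atoms and a residual orthogonal to all earlier residuals. For an $L$-Lipschitz loss and rank-$\rho$ factors, its main theorem bounds the excess risk of task $t$ by

$$\tilde O\Big(\sqrt{\tfrac{c+\rho(o+i)}{n}}\Big)+L\Big(\frac{\mu\sqrt{K_t}}{\sqrt{\lambda_{\min}}}\,\|E_t\|_F+\mathrm{tail}_\rho\Big).\tag{1}$$

Here $E_t$ is the part of the oracle outside the atom span, and $K_t$ counts blocked directions. The parameter $\mu$ bounds the cosines between $E_t$ and the stored residuals, and $\lambda_{\min}$ is the least eigenvalue of their normalized Gram matrix. The bound becomes uninformative after about $1/\mu^2$ tasks, whatever the width of the layer. Its authors name near-duplicate tasks as their main limitation.

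We show that this limitation can be avoided under the same orthogonality constraint. A unit input has a component of order $1/\sqrt i$ along a random direction. Weights placed along that direction count fully in Frobenius inner products, but their effect on predictions is damped by $1/\sqrt i$. **DOORS** uses them to cancel overlaps between tasks. It keeps the cost of orthogonality below $\varepsilon$ for order $\varepsilon^2 i$ *arbitrary* tasks (Theorem A). For incoherent tasks it improves the dependence on $\mu$ and $T$ and eliminates $\lambda_{\min}$ (Theorem B). Lower bounds for every orthogonal learner show where these rates are sharp (Theorems C and D).

[1] Appendix B reviews earlier work and credits the tools we use.

## 2 METHOD: DOORS

Tasks $t=1,\dots,T$ share a frozen layer $W_0\in\mathbb R^{o\times i}$, and task $t$ predicts $(W_0+D_t)x$. Unmarked norms and inner products are Euclidean or Frobenius. Let $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$ be the spans of the shared atoms when the tasks arrive. An *orthogonal learner* stores

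$$D_t=H_t+R_t,\qquad H_t\in\mathcal S_t,\qquad R_t\perp\mathcal S_t,\qquad\langle R_t,R_s\rangle=0\quad(s<t).\tag{2}$$

This is the COLORS constraint. We keep each $R_s$ as first stored, since re-expressing it after an atom is appended does not change the blocked space $\mathcal B_t=\mathcal S_t+\operatorname{span}\{R_s\}_{s<t}$.

The stream starts with $0\le c\le i/2$ orthonormal atoms $u_jv_j^\top$. Put

$$d=i-c,\qquad k=\lceil T/o\rceil,$$

and assume $T\le od$. Fix a $d$-dimensional subspace of $\mathbb R^i$ orthogonal to every $v_j$. Draw a uniformly random orthonormal frame $U\in\mathbb R^{i\times k}$ in it, and let $\Pi=UU^\top$. DOORS handles each task in three stages: it fits an adapter, orthogonalizes it in a larger space, and folds the extra coordinates into the reserved directions $U$.

### 2.1 Fitting the Payload

We call the private part $F_s$ of a fitted adapter its *payload*. The *overlap vector* $w_t(F)\in\mathbb R^T$ has entries $\langle F,F_s\rangle/\|F_s\|$ for $s<t$ with $F_s\ne0$, and zeros elsewhere. Given a norm bound $b$ and an overlap budget $0<\kappa\le\sqrt T$, let $\pi_t$ be the nearest-point map onto the closed convex set

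$$\mathcal C_t=\{F\perp\mathcal S_t:\ \|w_t(F)\|\le\kappa b\}.$$

We minimize the empirical risk over

$$\mathcal G_t=\{H+\pi_t(M):\ H\in\mathcal S_t,\ \operatorname{rank}M\le\rho,\ \|M\|\le b,\ \|H+\pi_t(M)\|\le2b\}.$$

Write the minimizer as $G_t=H_t+F_t$ with $F_t=\pi_t(M_t)$. Since $\pi_t$ is 1-Lipschitz and fixes $0$, we have $\|F_t\|\le b$. For $\kappa=\sqrt T$ the overlap constraint is inactive, and this stage is ordinary low-rank fitting.

### 2.2 Online Dilation

Next we produce mutually orthogonal pairs $(Y_t,a_t)\in\mathbb R^{o\times i}\oplus\mathbb R^T$. One of three rules is used for the whole stream.

- **Rule I.** Keep $Y_t=F_t$. Choose $a_t$ with $\langle a_s,a_t\rangle=-\langle F_s,F_t\rangle$ for $s<t$ and $\|a_t\|^2=\sqrt{2T}\,\kappa b^2$.
- **Rule II.** Apply unnormalized Gram–Schmidt to the pairs $(F_t,\sigma e_t)$, where $\sigma^2=\kappa\sqrt d\,b^2$.
- **Rule III.** Apply unnormalized Gram–Schmidt to the pairs $(F_t,w_t(F_t))$.

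### 2.3 Folding into the Reserved Directions

Finally we choose $B_t\in\mathbb R^{o\times k}$ and store $D_t=H_t+R_t$, where

$$\langle B_s,B_t\rangle=\langle Y_s\Pi,Y_t\Pi\rangle+\langle a_s,a_t\rangle\quad(s\le t),\qquad R_t=Y_t(I-\Pi)+B_tU^\top.\tag{3}$$

Both $B_t$ and the vector $a_t$ of Rule I come from one step of a Cholesky factorization (Proposition S1).

Under Rule I, atoms $A$ with $A\Pi=0$ may be appended between tasks by any procedure depending on $\Pi$ and the past samples. For example, they can be extracted from the masked payloads $F_s(I-\Pi)$. Under Rules II and III the atoms stay fixed.

**Proposition 1 (Exact orthogonality by construction).** *DOORS satisfies (2). Moreover, $R_t$ is the projection onto $\mathcal B_t^\perp$ of a matrix of rank at most $\rho+k$.*

The residual therefore has the same form as in COLORS, with one extra rank when $T\le o$. Stored adapters are never revisited, so nothing is forgotten.

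## 3 WHAT DOES ORTHOGONALITY COST? A CAPACITY ANALYSIS

We keep the regularity assumptions behind (1). The loss is $L$-Lipschitz with values in $[0,\ell_{\max}]$, inputs satisfy $\|x\|\le1$, and the oracle satisfies $\|D_t^*\|\le b$. Write $\mathcal R_t$ for the population risk and $E_t=D_t^*-P_{\mathcal S_t}D_t^*$. For $\delta\in(0,1)$, put

$$p=\ln\frac8\delta,\qquad \mathrm{est}=6Lb\sqrt{\frac on}+\ell_{\max}\sqrt{\frac{2\ln(2/\delta)}{n}}.$$

All proofs are in Appendix C.

### 3.1 Learnability without Incoherence

**Theorem A (Learning arbitrary tasks).** *Run DOORS with $\kappa=\sqrt T$ and Rule I, with or without appending atoms. For every stream and every task $t$, with probability at least $1-\delta$,*

$$\mathcal R_t(D_t)-\mathcal R_t(D_t^*)\le\underbrace{\mathrm{est}}_{\textit{Estimation}}+\underbrace{7pLb\sqrt{T/d}}_{\textit{Orthogonality}}+\underbrace{L\min\{\sigma_{\rho+1}(E_t),\sigma_{\rho+1}(D_t^*)\}}_{\textit{Rank}},$$

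*where $\sigma_j$ denotes the $j$-th singular value.*

The **orthogonality term** is the main gain over (1). It does not depend on the geometry of the tasks, and it vanishes as the layer widens. The **estimation term**, which follows from Maurer (2016), is independent of $\rho$, $c$ and $i$. The **rank term** is one singular value in place of a Frobenius tail, so it never exceeds $Lb/\sqrt{\rho+1}$.

### 3.2 Sharper Rates under Incoherence

Define

$$\Psi=\min\Big\{1,\ \kappa,\ \big(\kappa\sqrt T/d\big)^{1/2},\ \big(\kappa/\sqrt d\big)^{1/2}\Big\}.$$

We use Rule III if the first or second entry is smallest, Rule I if the third is, and Rule II otherwise. Let $\mathrm{tail}_\rho(E)=(\sum_{j>\rho}\sigma_j(E)^2)^{1/2}$.

**Theorem B (Learning under bounded overlap).** *With fixed atoms, for every task $t$, with probability at least $1-\delta$,*

$$\mathcal R_t(D_t)-\mathcal R_t(D_t^*)\le\mathrm{est}+11pLb\Big(\Psi+\frac kd\Big)+L\,\mathrm{tail}_\rho(E_t)+L\operatorname{dist}(E_t,\mathcal C_t).$$

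*If $\kappa=\mu\sqrt T$ and $E_t$ has absolute cosine at most $\mu$ with each earlier payload, the last term is zero and*

$$\Psi=\min\Big\{1,\ \mu\sqrt T,\ \sqrt{\mu T/d},\ (\mu^2T/d)^{1/4}\Big\}.$$

The cosine condition is that of COLORS, with payloads in place of stored residuals. The second entry recovers the overlap term of (1) without $\lambda_{\min}$. The third is smaller by a factor $\sqrt{\mu d}$ once $\mu>1/d$. At constant accuracy, the fourth extends the admissible stream length from order $1/\mu^2$ to order $\min\{d/\mu^2,od\}$. The additional term $k/d$ equals $1/d$ when $T\le o$.

### 3.3 Matching Lower Bounds

**Theorem C (Capacity loss for every learner).** *Each of the following holds for a stream with rank-one oracles that satisfies our assumptions with $\ell_{\max}=Lb$.*

1. *Fix the atoms. Let $0<\mu\le1$ and $2\le m\le\min\{T,i\}$, with $m\le o$ unless $\mu=1$. There are $m$ tasks whose oracles are orthogonal to the atoms and have pairwise cosine $\mu$, such that any adapters satisfying (2) have excess risk at least*
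$$\frac{Lb}{500}\min\Big\{\mu\sqrt m,\ \sqrt{\mu m/i}\Big\}$$
*on at least half of them.*
2. *Let the learner choose any shared spaces of dimension at most $\bar c$, where $1\le\bar c\le o/4$ and $m=\lfloor T/(4\bar c)\rfloor\ge32$. There are $4\bar cm$ tasks such that any adapters satisfying (2) have excess risk at least $\frac{Lb}{500}\min\{1,\sqrt{m/i}\}$ on at least a quarter of them.*
3. *For every learner, there is a task on which its excess risk is at least $\frac{Lb}{32}\min\{1,\sqrt{o/n}\}$ with probability at least $0.15$.*

Parts 1 and 2 hold even if the learner knows the whole stream and uses unlimited rank and norm.

Now take fixed atoms, oracles of rank at most $\rho$, $\ell_{\max}=Lb$ and $T,i\ge2$. Combine Theorem A with part 3, and with part 1 for $\mu=1$ and $m=\min\{T,i\}$. The least excess risk that an orthogonal learner can guarantee to each task with probability $0.9$ is then

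$$\Theta\Big(Lb\min\Big\{1,\ \sqrt{o/n}+\sqrt{T/i}\Big\}\Big).$$

## 4 CONSOLIDATING PRETRAINED ADAPTERS

To isolate the cost of the constraint, suppose the learner receives $D_t^*$ itself when task $t$ arrives. The *price of orthogonality* of a family of streams is the least excess risk that an online learner obeying (2) can guarantee to each task with probability $0.9$. We take $\ell_{\max}\ge Lb$ and define overlaps using $F_s=E_s$.

**Theorem D (The price of orthogonality).** *The following hold with absolute constants.*

1. *Fix the atoms and let $2\le T\le\min\{o,d\}$. For streams whose private components have pairwise absolute cosine at most $\mu\in(0,1]$, the price is*
$$\Theta\Big(Lb\min\Big\{\mu\sqrt T,\ \sqrt{\mu T/i}\Big\}\Big).$$
2. *Fix the atoms and let $2\le\min\{T,d\}\le o$. For streams with $\|w_t(E_t)\|\le\kappa b$ for all $t$, the price is $\Omega(Lb\Psi)$ and $O(Lb(\Psi+k/d))$.*
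3. *Let the learner start with no atoms and append up to $\bar c$ shared directions of any rank, where $1\le\bar c\le\min\{o/4,T/128\}$. For arbitrary streams, the price is $\Theta\big(Lb\min\{1,\sqrt{T/(\bar c\,i)}\}\big)$.*

Part 3 measures the value of consolidation: at constant accuracy, each shared direction makes room for order $i$ further tasks.

Dilation also meets the stronger requirement of orthogonal row spaces, which SeqLoRA imposes (Parsa et al., 2026), and here it needs no extra rank.

**Proposition 2 (Orthogonal row spaces).** *Suppose there are no atoms, the oracles have rank at most $\rho\le o$, and $\rho T\le i$. An online learner can store adapters of rank at most $\rho$ with $D_sD_t^\top=0$ for $s\ne t$, such that each task has excess risk at most $11pLb(\sqrt{T/i}+\rho T/i)$ with probability at least $1-\delta$.*

By Theorem C(1), this order is optimal for $2\le T\le i/\rho^2$.

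## 5 DISCUSSION AND LIMITATIONS

Our guarantees concern a modified learner, and a modification is necessary. The class analyzed for COLORS contains only adapters of norm at most $b$, which forces constant excess risk on the duplicate streams of Theorem C (Appendix C.4). DOORS instead uses residuals of norm up to order $b\sqrt T$.

The learner needs $T$ and $\kappa$ in advance, and the tasks must not depend on its random frame. As in the COLORS analysis, we treat one layer, assume exact empirical risk minimization, and run each task with its own adapter. We make no claim about sums of adapters, and we report no experiments.

Some gaps remain. Theorem B needs fixed atoms and carries the additive term $k/d$, so (1) can still be smaller when $\mu$ is tiny. For $T>d$, we prove sharpness of $\Psi$ under the overlap condition of Theorem D(2), which is weaker than pairwise incoherence. For learned *rank-one* atoms, Theorems A and C(2) differ by a factor of order $\sqrt{\bar c}$.

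## A APPENDIX ORGANIZATION

1. **Related work (B)** places the results and identifies the borrowed tools.
2. **Proofs (C)** covers the assumptions, the construction, the upper bounds, the lower bounds and consolidation, in that order.

## B RELATED WORK

**Continual low-rank adaptation.** The closest result is the COLORS bound (1), whose model and error decomposition we adopt. That paper also proves a lower bound relative to a given set of stored residuals, whereas Theorem C covers every choice of residuals. Share (Kaushik et al., 2026) bounds the error of fitting inside a common subspace and relies on task similarity. SeqLoRA (Parsa et al., 2026) bounds forgetting when orthogonal adapters are summed. Störk (2026) observes a capacity threshold, at width divided by rank, under orthogonal allocation. We know of no earlier matching bounds on the excess risk caused by (2).

**Orthogonalization by adding coordinates.** Rule I is the classical Schur–Naimark dilation, computed sequentially. Related liftings appear in Xiong et al. (2011) and Havlicek & Svozil (2016). Rule II is the augmented least-squares form of ridge regression. Rule III is, up to normalization, the construction of Paige (2009), which builds on an observation of Sheffield. The eigenvalue threshold in Theorem D(3) comes from Boutsidis et al. (2015). Our contribution is to realize such dilations inside a layer at small cost in risk, and to prove that cost optimal.

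**Sample complexity.** The $\sqrt{o/n}$ upper bound for Frobenius balls is due to Maurer (2016). Schliserman & Koren (2024) show that it is nearly tight for empirical risk minimization with convex losses. Theorem C(3) is a standard testing argument with a nonconvex loss. Arunan J (2026) studies fast rates for a single low-rank task without an orthogonality constraint.

## C FORMAL PROOFS AND THEORETICAL SETUP

### C.1 Setup and Assumptions

The task distributions are fixed in advance. Each task supplies $n$ i.i.d. samples, independent of the other tasks and of $U$. Its risk is $\mathcal R_t(D)=\mathbb E\,\ell((W_0+D)x,y)$, and empirical minimizers are selected measurably. We write $[M]_\rho$ for a best rank-$\rho$ approximation of $M$.

**Assumption A1 (Regularity).** *The loss is $L$-Lipschitz in its first argument, lies in $[0,\ell_{\max}]$, and $\|x\|\le1$.*

**Assumption A2 (Oracle adapter).** $\|D_t^*\|\le b$.

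COLORS additionally assumes $\nabla\mathcal R_t(D_t^*)=0$. Our upper bounds do not need this, and our lower-bound instances satisfy it. Assumption A1 gives

$$|\mathcal R_t(D)-\mathcal R_t(D')|\le L\,\mathbb E_x\|(D-D')x\|\le L\|D-D'\|_{\rm op}.\tag{4}$$

### C.2 Error Analysis: Dilation and Folding

**Proposition S1 (Online Cholesky factorization).** *Let $K$ be a positive semidefinite $N\times N$ matrix. There are vectors $z_t\in\operatorname{span}\{e_1,\dots,e_t\}\subseteq\mathbb R^N$ with Gram matrix $K$ such that $z_t$ depends only on the leading $t\times t$ block of $K$.*

*Proof.* Suppose $z_1,\dots,z_{t-1}$ are built, and let $z_1',\dots,z_t'$ be any vectors realizing the leading block. The map $z_s'\mapsto z_s$ for $s<t$ extends to an isometry of their spans. Apply it to the projection of $z_t'$ onto $\operatorname{span}\{z'_s\}_{s<t}$, and add the nonnegative multiple of $e_t$ that makes the squared norm $K_{tt}$. The result has the required inner products and is determined by them. □

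**Proposition S2 (Dilation error).** *Suppose $\|F_t\|\le b$ and $\|w_t(F_t)\|\le\kappa b$ for all $t$. Each rule produces, online, orthogonal pairs with $\|Y_t\|\le b$ and $Y_t-F_t\in\operatorname{span}\{F_s\}_{s<t}$. For the rule selected in Section 3.2,*

$$\|Y_t-F_t\|+\|a_t\|/\sqrt d\le3b\Psi.\tag{5}$$

*Proof.* The span property is immediate for all three rules.

*Rule I.* Let $J$ be the Gram matrix of the payloads with its diagonal set to zero. Then

$$\|J\|_{\rm op}^2\le2\sum_t\sum_{s<t}\langle F_s,F_t\rangle^2\le2T\kappa^2b^4.$$

So $\sqrt{2T}\kappa b^2I-J$ is positive semidefinite, and Proposition S1 supplies the $a_t$. The left side of (5) equals $2^{1/4}b(\kappa\sqrt T/d)^{1/2}$.

*Rule II.* Let $\Gamma$ be the Gram matrix of $F_1,\dots,F_{t-1}$, and let $h_s=\langle F_s,F_t\rangle$, so that $\|h\|\le\kappa b^2$. The projection of $(F_t,\sigma e_t)$ onto its predecessors has coefficients $\alpha=(\Gamma+\sigma^2I)^{-1}h$. Since $\lambda/(\lambda+\sigma^2)^2\le1/(4\sigma^2)$ for $\lambda\ge0$,

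$$\|Y_t-F_t\|^2=\alpha^\top\Gamma\alpha\le\frac{\|h\|^2}{4\sigma^2}\le\frac{\kappa b^2}{4\sqrt d}.$$

Also $a_t=\sigma(e_t-\alpha)$, with $\alpha\perp e_t$ and $\|\alpha\|\le\|h\|/\sigma^2\le1$. Hence $\sigma\le\|a_t\|\le2\sigma$, and the left side of (5) is at most $\frac52b(\kappa/\sqrt d)^{1/2}$. Finally, $\|Y_t\|^2+\|a_t\|^2\le b^2+\sigma^2$ gives $\|Y_t\|\le b$.

*Rule III.* Abbreviate $w_t=w_t(F_t)$, and put $X_t=(F_t,w_t)$ and $\xi_t=\|F_t\|e_t+w_t$. For $s<t$,

$$\langle\xi_s,\xi_t\rangle=\|F_s\|(w_t)_s+\langle w_s,w_t\rangle=\langle X_s,X_t\rangle.$$

The norms agree too, so the two sequences have the same Gram matrix.

If $F_s=0$, then $\xi_s=0$ and every $w_t$ vanishes in coordinate $s$. By triangularity, $\xi_1,\dots,\xi_{t-1}$ therefore span exactly the coordinates $s<t$ with $F_s\ne0$. The projection of $\xi_t$ onto them is $w_t$.

It follows that the projection of $X_t$ onto its predecessors has norm $\|w_t\|$, and the remainder $(Y_t,a_t)$ has norm $\|F_t\|\le b$. Thus $\|Y_t-F_t\|\le\min\{\kappa b,2b\}$ and $\|a_t\|\le\min\{2\kappa b,b\}$. Their sum is at most $3b\min\{1,\kappa\}$. □

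*Proof of Proposition 1.* The inner products prescribed in (3) form a Gram matrix, and $ok\ge T$. Proposition S1 therefore yields $B_t$, as a function of $\Pi$ and the samples. For $s\ne t$,

$$\langle R_s,R_t\rangle=\langle Y_s(I-\Pi),Y_t(I-\Pi)\rangle+\langle B_s,B_t\rangle=\langle Y_s,Y_t\rangle+\langle a_s,a_t\rangle=0.$$

Every atom $A\in\mathcal S_t$ has $AU=0$, so $\langle R_t,A\rangle=\langle Y_t,A\rangle$. This vanishes under Rule I because $Y_t=F_t$. It vanishes under Rules II and III because all payloads are orthogonal to the fixed atoms.

For the rank claim, let $\mathcal N=\mathcal S_t+\operatorname{span}\{F_s\}_{s<t}$. The set $\mathcal C_t$ is invariant under translation by $\mathcal N^\perp$, so $M_t-F_t\in\mathcal N$. By Proposition S2,

$$M_t-Y_t\in\mathcal N=\mathcal S_t+\operatorname{span}\{Y_s\}_{s<t}.$$

Each $R_s-Y_s$ has the form $ZU^\top$. Hence $M_t+ZU^\top-R_t\in\mathcal B_t$ for some $Z\in\mathbb R^{o\times k}$. Since $R_t\perp\mathcal B_t$, it is the projection of $M_t+ZU^\top$ onto $\mathcal B_t^\perp$. □

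**Proposition S3 (Folding error).** *Let $U$ be a uniform $k$-frame in a $d$-dimensional subspace, and fix an input distribution on the unit ball. Let $B$ and $Y$ be functions of $\Pi=UU^\top$ with $\|Y\|\le b$, and let $\beta\ge0$ be a constant. Put $\Xi=\mathbb E_x\|BU^\top x-Y\Pi x\|$. Each of the following holds with probability at least $1-\delta/2$.*

*(a) If $\|B\|\le\beta$, then $\Xi\le ep(\beta+b\sqrt k)/\sqrt d$.*

*(b) If $Y$ is constant and $\|B\|\le\beta+\|Y\Pi\|$, then $\Xi\le ep(\beta/\sqrt d+4bk/d)$.*

*Proof.* Write $|Z|_q=(\mathbb E\|Z\|^q)^{1/q}$ for $q\ge2$. If $\theta$ is uniform on the unit sphere of an $m$-dimensional space, then for any fixed $M$,

$$|M\theta|_q\le\sqrt{q/m}\,\|M\|.\tag{6}$$

To see this, write a standard Gaussian vector of that space as $g=\|g\|\theta$. Independence of length and direction gives $|Mg|_q\ge\sqrt m\,|M\theta|_q$. The singular value decomposition and the triangle inequality in $L^{q/2}$ give $|Mg|_q^2\le|g_1|_q^2\|M\|^2\le q\|M\|^2$.

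Applying (6) to the $k$ columns of $U$, with the same triangle inequality, gives

$$|M\Pi|_q\le\sqrt{qk/d}\,\|M\|.\tag{7}$$

Fix $x$ in the unit ball, and note that $p>2$. Conditionally on $\Pi$, the law of $U$ is invariant under right multiplication by orthogonal matrices. So $U^\top x$ is uniform on the sphere of radius $\|\Pi x\|$ in $\mathbb R^k$. By (6) and the trivial bound,

$$\mathbb E\big[\|BU^\top x\|^p\,\big|\,\Pi\big]^{1/p}\le\min\{1,\sqrt{p/k}\}\,\|B\|\,\|\Pi x\|.\tag{8}$$

In case (a), (7) and (8) give $|BU^\top x|_p\le p\beta/\sqrt d$ and $|Y\Pi x|_p\le b\sqrt{pk/d}$.

In case (b), put $V=\|Y\Pi\|\,\|\Pi x\|$. Cauchy–Schwarz and (7) with $q=2p$ give $|V|_p\le2pbk/d$. We have $\|Y\Pi x\|\le V$, and (8) gives $|BU^\top x|_p\le p\beta/\sqrt d+|V|_p$.

In both cases, Minkowski's inequality carries the bound through the average over $x$. Markov's inequality then gives $\Pr(\Xi>e|\Xi|_p)\le e^{-p}\le\delta/2$. □

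### C.3 Capacity and Learnability Proofs

We use the vector-contraction inequality (Maurer, 2016). For $L$-Lipschitz functions $h_j:\mathbb R^o\to\mathbb R$, independent uniform signs $\epsilon_j$, and independent uniform sign vectors $\zeta_j\in\{\pm1\}^o$, every class of $\mathbb R^o$-valued functions satisfies

$$\mathbb E\sup_f\sum_j\epsilon_jh_j(f(x_j))\le\sqrt2L\,\mathbb E\sup_f\sum_j\langle\zeta_j,f(x_j)\rangle.$$

**Proposition S4 (Estimation).** *Let $G^\circ\in\mathcal G_t$ depend only on $\Pi$ and earlier samples. With probability at least $1-\delta/2$, $\mathcal R_t(G_t)\le\mathcal R_t(G^\circ)+\mathrm{est}$.*

*Proof.* Condition on $\Pi$ and the earlier samples. Let $\phi$ be population risk minus empirical risk. Since $G_t$ is an empirical minimizer,

$$\mathcal R_t(G_t)-\mathcal R_t(G^\circ)\le Z:=\sup_{G\in\mathcal G_t}\phi(G)-\phi(G^\circ).$$

The class lies in the ball of radius $2b$. Symmetrization and vector contraction give

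$$\mathbb EZ\le\frac{2\sqrt2L}{n}\cdot2b\;\mathbb E\Big\|\sum_j\zeta_jx_j^\top\Big\|\le4\sqrt2\,Lb\sqrt{o/n}.$$

Replacing one sample changes $Z$ by at most $2\ell_{\max}/n$. McDiarmid's inequality gives $\Pr(Z>\mathbb EZ+u)\le\exp(-nu^2/(2\ell_{\max}^2))$, which proves the claim. □

Both theorems now follow from the identity

$$(D_t-G_t)x=(Y_t-F_t)x+B_tU^\top x-Y_t\Pi x.\tag{9}$$

We apply Proposition S3 conditionally on all samples, and combine it with Proposition S4 by a union bound.

*Proof of Theorem A.*

*Comparator.* We always have $\|w_t(F)\|\le\sqrt T\|F\|$, so $\pi_t(M)=M-P_{\mathcal S_t}M$ whenever $\|M\|\le b$. Hence both $P_{\mathcal S_t}D_t^*+[E_t]_\rho$ and $[D_t^*]_\rho$ lie in $\mathcal G_t$. Their operator-norm distances from $D_t^*$ are $\sigma_{\rho+1}(E_t)$ and $\sigma_{\rho+1}(D_t^*)$. Take the closer one as $G^\circ$, and use (4) and Proposition S4.

*Orthogonality.* Here $Y_t=F_t$ and $\|B_t\|^2\le b^2+\sqrt2Tb^2$. Proposition S3(a) applies with $\beta=1.56\,b\sqrt T$. Since $k\le T$, (4) and (9) give

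$$\mathcal R_t(D_t)-\mathcal R_t(G_t)\le2.56\,epLb\sqrt{T/d}\le7pLb\sqrt{T/d}.\qquad\square$$

*Proof of Theorem B.*

*Comparator.* Take $G^\circ=P_{\mathcal S_t}D_t^*+\pi_t([E_t]_\rho)$, which has norm at most $b$ and lies in $\mathcal G_t$. Because $\pi_t$ is 1-Lipschitz,

$$\|G^\circ-D_t^*\|\le\|\pi_t([E_t]_\rho)-\pi_t(E_t)\|+\|\pi_t(E_t)-E_t\|\le\mathrm{tail}_\rho(E_t)+\operatorname{dist}(E_t,\mathcal C_t).$$

Apply (4) and Proposition S4. Under the cosine condition, $\|w_t(E_t)\|\le\mu\sqrt T\,b$, so $E_t\in\mathcal C_t$.

*Orthogonality.* With fixed atoms, $F_t$, $Y_t$ and $a_t$ do not depend on $U$. By (3), $\|B_t\|\le\|a_t\|+\|Y_t\Pi\|$. Proposition S3(b) with $\beta=\|a_t\|$, together with (4), (5) and (9), gives

$$\mathcal R_t(D_t)-\mathcal R_t(G_t)\le epLb(3\Psi+4k/d)\le11pLb(\Psi+k/d).\tag{10}$$

Adding the two bounds proves the theorem. □

### C.4 Lower Bounds

*Proof of Theorem C.* By scaling, take $L=b=1$. Fix a unit vector $v$ orthogonal to the right vectors of the initial atoms.

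*Tasks for parts 1 and 2.* Let $\psi\le1$ be the minimum appearing in the claimed bound, and put $r=\psi/500$. With probability $1/2$ the input is $v$. Otherwise it is uniform on $\{\pm1/\sqrt i\}^i$. The label is $y=(W_0+D_t^*)x$, and

$$\ell(z,y)=\min\{1,(\|z-y\|-r)_+\}.$$

The risk vanishes in a neighborhood of $D_t^*$, so the oracle is a stationary global minimizer. Unused positions in the stream receive the oracle $0$.

Call a task *good* if its excess risk is below $r$, and put $\Delta_t=D_t-D_t^*$. A good task has $\mathbb E\min\{1,\|\Delta_tx\|\}<2r$.

For the sign input, $Z=\|\Delta_tx\|^2$ has mean $\|\Delta_t\|^2/i$ and variance at most $2\|\Delta_t^\top\Delta_t\|^2/i^2\le2(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge\mathbb EZ/4)\ge3/16$. So a good task satisfies

$$\tfrac12\min\{1,\|\Delta_tv\|\}+\tfrac3{32}\min\Big\{1,\frac{\|\Delta_t\|}{2\sqrt i}\Big\}<2r.$$

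As $r\le1/500$, neither minimum equals $1$. With $\varepsilon=43r=0.086\,\psi$, we obtain

$$\|\Delta_tv\|\le\varepsilon,\qquad\|\Delta_t\|\le\varepsilon\sqrt i.\tag{11}$$

*Part 1.* Choose unit vectors $g_1,\dots,g_m\in\mathbb R^o$ with pairwise inner product $\mu$, and set $D_t^*=g_tv^\top$. These oracles are orthogonal to the fixed atom span $\mathcal S$. Therefore $R_t=D_t^*+N_t$ with $N_t=P_{\mathcal S^\perp}\Delta_t$, and $\langle N_t,D_s^*\rangle=\langle\Delta_tv,g_s\rangle$.

Suppose $q+1>m/2$ tasks are good. Then $q\ge\lfloor m/2\rfloor\ge m/3$. Summing over good tasks only,

$$0=\sum_{s\ne t}\langle R_s,R_t\rangle=(q+1)q\mu+2\sum_t\Big\langle\Delta_tv,\sum_{s\ne t}g_s\Big\rangle+\Big\|\sum_tN_t\Big\|^2-\sum_t\|N_t\|^2.$$

We have $\|\sum_{s\ne t}g_s\|^2\le q(1+q\mu)$, so (11) yields

$$q\mu\le2\varepsilon\sqrt{q(1+q\mu)}+i\varepsilon^2.$$

One of the two terms on the right is at least $q\mu/2$. If it is the first, then $\varepsilon\ge\min\{\mu\sqrt q,\sqrt\mu\}/(4\sqrt2)$. If it is the second, then $\varepsilon\ge\sqrt{q\mu/(2i)}$. Since $m/3\le q\le i$, both cases give $\varepsilon\ge\psi/(4\sqrt6)>0.1\,\psi$, a contradiction.

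*Part 2.* Use $4\bar c$ groups of $m$ tasks, where group $j$ has oracle $e_jv^\top$. The space $\mathcal V=\{Av:A\in\mathcal S_T\}$ has dimension at most $\bar c$, so $\sum_j\|P_{\mathcal V}e_j\|^2\le\bar c$. At least $2\bar c$ groups therefore have $\|P_{\mathcal V}e_j\|^2\le1/2$.

For such a group, choose a unit vector $g\perp\mathcal V$ with $\langle g,e_j\rangle\ge1/\sqrt2$. Then $gv^\top\perp\mathcal S_T$. By (11), each good task in the group has

$$\langle R_t,gv^\top\rangle=\langle D_tv,g\rangle\ge\tfrac12,\qquad\|R_t\|\le\|D_t\|\le1+\varepsilon\sqrt i.$$

Bessel's inequality for the nonzero residuals reads

$$\sum_t\frac{\langle R_t,gv^\top\rangle^2}{\|R_t\|^2}\le1.\tag{12}$$

If at least half of the group were good, it would give $1+\varepsilon\sqrt i\ge\sqrt{m/8}$. As $m\ge32$, this forces $\varepsilon\sqrt i\ge\sqrt{m/32}$, which contradicts $\varepsilon\le0.086\sqrt{m/i}$. So at least $\bar cm$ tasks are not good.

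*Part 3.* By a volume argument, the unit ball of $\mathbb R^o$ contains $N=2^o$ points $\theta_j$ at mutual distance at least $1/2$. The functions

$$\varphi_j(z)=(1-16\|z-W_0v-\theta_j\|^2)_+$$

are 8-Lipschitz and are positive on disjoint sets. Take $x=v$, labels $y\in\{0,1\}^N$, and $\ell(z,y)=\frac18(1-\sum_jy_j\varphi_j(z))$. This loss is 1-Lipschitz because the sum equals a maximum.

Under $P_0$, the label coordinates are independent fair bits. Under $P_j$, coordinate $j$ instead has mean $\frac12+\eta$, where $\eta^2=\min\{\frac14,\frac{\ln N}{8n}\}$. Then $\theta_jv^\top$ is a stationary global minimizer under $P_j$. Any prediction at which $\varphi_j$ vanishes has excess risk at least $\eta/8\ge\frac1{32}\min\{1,\sqrt{o/n}\}$.

Let $\Omega_j$ be the event that $\varphi_j$ is positive at the learner's prediction. These events are disjoint. The $n$-sample likelihood ratio of $P_j$ to $P_0$ has second moment $(1+4\eta^2)^n\le\sqrt N$. Two applications of Cauchy–Schwarz give

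$$\frac1N\sum_jP_j(\Omega_j)\le\frac{N^{1/4}}N\sum_j\sqrt{P_0(\Omega_j)}\le N^{-1/4}<0.85.$$

So the learner fails with probability at least $0.15$ under some $P_j$. □

**Large norms are necessary.** Consider one of the $2\bar c$ groups in part 2, or the tasks of part 1 with $\mu=1$ and $g=g_1$. Excess risk below $1/10$ implies $\|\Delta_tv\|<1/5+r$, and hence $\langle R_t,gv^\top\rangle\ge1/2$. By (12), adapters of norm at most $\Lambda$ achieve this on at most $4\Lambda^2$ of these tasks. For the class analyzed in COLORS, $\Lambda=1$.

### C.5 Consolidation Proofs

*Proof of Theorem D.* If a quarter of some set of tasks fail in every outcome, then one of them fails with probability at least $1/4$. Theorem C(1) and C(2) therefore bound the price from below.

*Part 2.* Run the dilation and folding stages with $H_t=P_{\mathcal S_t}D_t^*$ and $F_t=E_t$. Then (10) is the upper bound.

For the lower bound, use Theorem C(1) with $m=\min\{T,d\}$ and $\mu=\min\{1,\kappa/\sqrt m\}$. The overlap vectors have norm at most $\mu\sqrt m\,b\le\kappa b$. If $\kappa\le\sqrt m$, the minimum in that theorem is $\min\{\kappa,(\kappa\sqrt m/i)^{1/2}\}\ge\Psi/\sqrt2$. Otherwise $m=d$, and the minimum is $\sqrt{d/i}\ge\Psi/\sqrt2$.

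*Part 1.* The lower bound is Theorem C(1) with $m=T$. For the upper bound, put $\psi=\min\{\mu\sqrt T,\sqrt{\mu T/d}\}$ and note that $k=1$. If $\psi\ge1/(2d)$, then (10) with $\kappa=\mu\sqrt T$ gives $O(Lb\psi)$.

Otherwise $\mu<1/(2d)$, so $\mu T<1/2$ and $\psi=\mu\sqrt T$. In this case apply plain Gram–Schmidt to the $E_t$, as in COLORS. By Gershgorin's theorem, the Gram matrix of the normalized nonzero $E_s$ has least eigenvalue at least $1/2$. The component removed from $E_t$ thus has norm at most $\sqrt2\,\|w_t(E_t)\|\le\sqrt2\,b\psi$, and (4) applies.

*Part 3.* The lower bound is Theorem C(2). If $T>\bar c\,i$, zero adapters attain the upper bound. Otherwise put $\vartheta=Tb^2/\bar c$, and maintain a positive semidefinite operator $\Sigma$ on $\mathbb R^{o\times i}$, initially zero.

At task $t$, let $N_t$ be the component of $D_t^*(I-\Pi)$ orthogonal to $\mathcal S_t$. Add $N_t\otimes N_t$ to $\Sigma$. Then remove every eigenpair $(\lambda_j,A_j)$ with $\lambda_j>\vartheta$ from $\Sigma$, and append $A_j$ as a shared direction.

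By induction, the $A_j$ are orthonormal, are annihilated by $\Sigma$, and satisfy $A_j\Pi=0$. Moreover,

$$\sum_{s\le t}N_s\otimes N_s=\Sigma+\sum_j\lambda_jA_j\otimes A_j,\qquad\|\Sigma\|_{\rm op}\le\vartheta<\lambda_j\le\vartheta+b^2.$$

Taking traces shows that at most $\bar c$ directions are appended. Taking operator norms shows that the Gram matrix $\Gamma$ of the $N_s$ satisfies $\Gamma\preceq(\vartheta+b^2)I$.

Use Proposition S1 to choose matrices $B_t$ with Gram matrix $(\vartheta+b^2)I-\Gamma$. Then $D_t=D_t^*(I-\Pi)+B_tU^\top$ satisfies (2) with $R_t=N_t+B_tU^\top$. Proposition S3(b), with $Y=D_t^*$ and $\beta=\sqrt{\vartheta+b^2}$, bounds the excess risk by $O(Lb(\sqrt{T/(\bar c\,i)}+k/i))$. Finally,

$$\frac ki\le\frac1i+\frac T{oi}\le\frac{2T}{\bar c\,i}\le2\sqrt{\frac T{\bar c\,i}}.\qquad\square$$

*Proof of Proposition 2.* Take a frame with $k=\rho T$ columns in $\mathbb R^i$. Factor $D_t^*=O_tC_t$, where $O_t\in\mathbb R^{o\times\rho}$ has orthonormal columns and $\|C_t\|\le b$. Consider the $k\times k$ matrix with blocks

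$$K_{st}=\mathbf 1_{s=t}\,T\,C_tC_t^\top-C_s(I-\Pi)C_t^\top.$$

It is positive semidefinite, because $\|(I-\Pi)\sum_tC_t^\top\xi_t\|^2\le T\sum_t\|C_t^\top\xi_t\|^2$ for all $\xi_t\in\mathbb R^\rho$. Proposition S1, applied row by row, gives matrices $Z_t\in\mathbb R^{\rho\times k}$ online with $Z_sZ_t^\top=K_{st}$. Set

$$D_t=O_t\big(C_t(I-\Pi)+Z_tU^\top\big).$$

This adapter has rank at most $\rho$, and $D_sD_t^\top=0$ for $s\ne t$. Since $\|Z_t\|^2=\operatorname{tr}K_{tt}\le Tb^2$, the risk bound follows from (4) and Proposition S3(b) with $B=O_tZ_t$, $Y=D_t^*$ and $\beta=b\sqrt T$. □
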